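\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\tY}{\widetilde{Y}}

\begin{document}

\title{The exact length of a vacancy chain under substitutability and the law of aggregate demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider many-to-many labor markets with contracts in which all choice functions are substitutable and satisfy the law of aggregate demand. A worker gives up one contract of a stable matching. How many hirings take place before the resulting vacancy chain ends? Bonifacio, Gui\~naz\'u, Juarez, Neme and Oviedo (2024) answered this for one-to-one markets in which every acceptable pair is stable and the worker has a better stable job. We give an exact formula without these three restrictions. Each cycle in preferences that the chain passes through before its final stretch contributes its length plus a sign in $\{-1,0,1\}$, which is read off where the cycle is entered. The earlier formula is the case in which all signs are $-1$. Every pattern of signs occurs. The set of stable matchings alone does not determine the number of hirings, and without the law of aggregate demand it does not even bound it.
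\end{abstract}

\section{Introduction}

A vacancy in a stable labor market is often filled by someone who already has a job, and so it moves from firm to firm. The theory of these vacancy chains, begun by \citet{BRR}, has mostly asked whether they end and at which matching. Less is known about how long they are.

\citet{BGJNO}, henceforth BGJNO, raised this question for a worker who resigns in order to wait for a better stable job. Their main result (their Theorem 3) concerns one-to-one markets in which all acceptable pairs are stable. If $k$ cycles in preferences, of total length $L$, separate the initial stable matching from the final one, then the chain has $L-(k-1)$ steps. They show by examples that this fails when some acceptable pair is not stable, and also when firms have several positions. In the first case they retain the expression as a lower bound. In the second they give no count.

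We determine the number of steps in both cases, and more generally in every many-to-many market with contracts that satisfies substitutability and the law of aggregate demand. The worker need not have a better stable job, so the result also covers the retirement of a worker who holds one job.

The count is as follows. At a stable matching, let each signed contract point to the one with which its firm would replace it, and let that replacement point to the contract its worker would give up for it. Follow the pointers from the resigned contract. If they lead into a cycle that does not contain it, apply the cycle and start again at the new stable matching. We show that each such cycle costs its length plus a sign. The sign is $0$ if the pointers enter the cycle through a firm. If they enter through a worker, she has one offer from outside the cycle and one from inside. The sign is then $-1$ if she keeps only the former, $+1$ if she keeps only the latter, and $0$ otherwise.

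When the resigned contract is not in the worker-optimal stable matching, it follows that the chain has between $L-(k-1)$ and $L+(k-1)$ steps. Both bounds are attained. In one-to-one markets the excess over the BGJNO formula is exactly twice the number of unstable pairs formed along the way, which yields a necessary and sufficient condition for that formula.

Other work on re-stabilization extends \citet{BRR} to many-to-one markets \citep{Cantala}, or describes vacancy chains through a Tarski operator on envy-free matchings \citep{WR,envy}. The process studied here is a form of the break-marriage operation of \citet{MW}, which \citet{FZ} generalized to choice functions. Its convergence properties (Theorem \ref{thm:alg}) are of a known kind, and we claim no novelty for them.

Cycles in preferences are the rotations of \citet{IL}. They were carried over to substitutable choice by \citet{cycles} and \citet{FZ}. Our pointers correspond to the active graph of \citet{Karzanov}, who also proves that all routes between two comparable stable matchings use the same rotations. The idea that break-marriage runs through cycles that can be removed one at a time goes back to \citet{Gusfield}. In the one-to-one model, \citet[Claim 3.6]{CT} detect an intermediate cycle by a second improving proposal to the same agent, and note that this proposal may or may not be accepted. That alternative underlies our signs $\pm1$. Counting by induction on the cycles is the strategy of BGJNO. What we add is the exact effect of one cycle on the length of the chain, and its consequences.

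Section \ref{sec:model} sets up the model and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:count} contains the formula, and Section \ref{sec:final} concludes. The proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:further} shows that all patterns of signs occur and that the law of aggregate demand cannot be dropped.

\section{Model and preliminaries}\label{sec:model}

There are finite sets $F$ of \emph{firms}, $W$ of \emph{workers} and $X$ of \emph{contracts}. Each contract belongs to one firm and one worker. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. Each agent has a choice function $C$ that selects a subset $C(S)\subseteq S$ from every set $S$ of the agent's contracts. Except in Appendix \ref{app:lad}, we assume that whenever $S\subseteq S'$:
\begin{itemize}
\item $C(S')\cap S\subseteq C(S)$ (\textbf{substitutability});
\item $|C(S)|\le|C(S')|$ (the \textbf{law of aggregate demand}, LAD).
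\end{itemize}
For $S\subseteq X$, let $C_F(S)$ be the union of the firms' choices from their contracts in $S$, and define $C_W(S)$ likewise. Both functions inherit the two properties. Together the properties give \textbf{consistency}: if $C(S')\subseteq S\subseteq S'$, then $C(S)=C(S')$. Since $C(S\cup S')\subseteq C(S)\cup S'\subseteq S\cup S'$, they also give \textbf{path independence}: $C(S\cup S')=C(C(S)\cup S')$.

An agent is \textbf{responsive} if it ranks its acceptable contracts and chooses the best available ones up to a quota. A market is \textbf{many-to-one} if every worker is responsive with quota one. It is \textbf{one-to-one} if the firms are too and each worker-firm pair has at most one contract.

A set $\mu\subseteq X$ is a \textbf{stable matching} if $C_F(\mu)=C_W(\mu)=\mu$ and no $y\notin\mu$ belongs to $C_F(\mu+y)\cap C_W(\mu+y)$. A contract is \textbf{stable} if some stable matching contains it. For stable matchings we write $\lambda\preceq\lambda'$ if $C_W(\lambda\cup\lambda')=\lambda'$. This is the workers' order of \citet{Blair}. We use the following known result \citep{Alkan,Fleiner}.

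\begin{proposition}\label{prop:lattice}
The stable matchings form a nonempty lattice under $\preceq$, in which the meet of $\lambda$ and $\lambda'$ is $C_F(\lambda\cup\lambda')$. Each agent has the same number of contracts in all stable matchings.
\end{proposition}

We denote the least and greatest stable matchings by $\mu_F$ and $\mu_W$, and the common size of the stable matchings by $N$.

\subsection{Desirable contracts}

In place of reduced preference lists we use the set of contracts that are \textbf{desirable} for the workers at $S\subseteq X$,
\[
D(S)=\{y\in X: y\in C_W(S+y)\}.
\]
It has the following standard properties.

\begin{lemma}\label{lem:D}
\leavevmode
\begin{enumerate}
\item[(i)] $D(C_W(S))=D(S)$ and $S\cap D(S)=C_W(S)$. If $S\subseteq S'$, then $D(S')\subseteq D(S)$.
\item[(ii)] If $y\notin D(S)$, then $C_W(S+y)=C_W(S)$.
\item[(iii)] A set $\mu$ is a stable matching if and only if $C_F(D(\mu))=\mu$.
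\item[(iv)] If $\lambda\preceq\lambda'\preceq\lambda''$ are stable, then $\lambda'\subseteq D(\lambda)$ and $\lambda\cap\lambda''\subseteq\lambda'$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Example 1.} This one-to-one market is Example 2 of BGJNO, where their formula fails.
\[
\begin{array}{l@{\qquad\qquad}l}
f_1: w_1,w_2,w_3,w_4 & w_1: f_2,f_4,f_1\\
f_2: w_2,w_1 & w_2: f_3,f_1,f_2\\
f_3: w_3,w_2 & w_3: f_4,f_1,f_3\\
f_4: w_4,w_1,w_3 & w_4: f_1,f_4
\end{array}
\]
Write $ij$ for the contract between $w_i$ and $f_j$. The matching $\mu=\{11,22,33,44\}$ is stable, and all eleven contracts are desirable at $\mu$.\hfill$\Diamond$

\section{Algorithm}\label{sec:alg}

Let $\mu$ be stable, and let a worker $w^0$ resign from a contract $x^0\in\mu$. The firm can no longer use $x^0$. The worker wants to improve on it, so she judges offers as if she still held it. The \textbf{state} of the process is therefore a set $Y$ that includes $x^0$ as long as it serves as her benchmark, and the contracts in force are $Y-x^0$. The \textbf{offers} at $Y$ are the new contracts that the firms choose among those the workers would accept:
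\[
O(Y)=C_F\bigl(D(Y)-x^0\bigr)\setminus Y.
\]
The process is given in Table \ref{tab:alg}. Its \textbf{number of steps} $T=T(\mu,x^0)$ is the number of contracts signed.

\begin{table}[h!]
\centering
\begin{tabular}{ll}
\hline\hline
\textbf{Input} & A stable matching $\mu$ and a contract $x^0\in\mu$.\\
\textbf{Output} & A number $T$ and a set of contracts $\nu$.\\[4pt]
\textbf{Start} & $Y^0=\mu$.\\
\textbf{Stage $t\ge1$} & \texttt{IF} $O(Y^{t-1})=\emptyset$: set $T=t-1$ and $\nu=Y^T-x^0$, and \texttt{STOP}.\\
& \texttt{ELSE}: take $y^t\in O(Y^{t-1})$, set $Y^t=C_W(Y^{t-1}+y^t)$,\\
& \qquad and go to Stage $t+1$.\\
\hline\hline
\end{tabular}
\caption{The vacancy chain}\label{tab:alg}
\end{table}

The next theorem says that the process is a single vacancy chain and describes where it ends.

\begin{theorem}\label{thm:alg}
\leavevmode
\begin{enumerate}
\item[(i)] There is at most one offer at each state, and no contract is offered twice, so the algorithm stops. Each offer is accepted and displaces at most one contract. The first offer comes from the firm of $x^0$, and each later one from the firm that has just lost a contract.
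\item[(ii)] If $x^0\notin\mu_W$, then $\nu=Y^T$, and $\nu$ is the least stable matching above $\mu$ that does not contain $x^0$.
\item[(iii)] If $x^0\in\mu_W$, then $x^0\in Y^T$. If $x^0$ is the only contract of $w^0$ in $X$, then $\nu$ is stable in the market without $w^0$.
\end{enumerate}
\end{theorem}

Part (iii) covers the retirement of a worker who holds only $x^0$: delete her other contracts from $X$, which keeps $\mu$ stable.

\begin{remark}\label{rem:same}
In a one-to-one market with $x^0\notin\mu_W$, the algorithm forms the same pairs as that of BGJNO. Thus $T(\mu,x^0)$ is their $|A(P^\mu,w^0)|$.
\end{remark}

\noindent\textbf{Example 1 (continued).} With $x^0=44$, the contracts signed are $14$, $21$, $12$, $34$, $23$, $41$, in this order. So $T=6$ and $\nu=\{12,23,34,41\}$.\hfill$\Diamond$

\section{Counting steps for re-stabilization}\label{sec:count}

Subsection \ref{sub:cycles} defines the cycles and their signs, with no reference to the algorithm. Subsection \ref{sub:count} expresses $T$ in terms of them.

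\subsection{Cycles in preferences}\label{sub:cycles}

Let $\lambda$ be stable. For $x\in\lambda$, the set $C_F(D(\lambda)-x)$ contains $\lambda-x$ by substitutability and has at most $N$ elements by LAD. For $y\in D(\lambda)\setminus\lambda$, the set $C_W(\lambda+y)$ contains $y$ and has at least $N$ elements. This allows the following definition.

\begin{definition}
The \textbf{pointer map} $\phi_\lambda$ is the partial map on $D(\lambda)$ given by
\begin{align*}
C_F(D(\lambda)-x)&=\lambda-x+\phi_\lambda(x) &&\text{for }x\in\lambda,\\
C_W(\lambda+y)&=\lambda+y-\phi_\lambda(y) &&\text{for }y\in D(\lambda)\setminus\lambda.
\end{align*}
It is undefined when the left-hand side equals $\lambda-x$ or $\lambda+y$, respectively.
\end{definition}

Thus $\phi_\lambda(x)$ lies outside $\lambda$ and has the same firm as $x$, while $\phi_\lambda(y)$ lies in $\lambda$ and has the same worker as $y$.

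\begin{definition}
A \textbf{cycle for $\lambda$} is the set $\sigma$ of contracts on a cycle of $\phi_\lambda$. Put $\sigma^-=\sigma\cap\lambda$ and $\sigma^+=\sigma\setminus\lambda$. The \textbf{length} of $\sigma$ is $\ell(\sigma)=|\sigma^+|$, and its \textbf{cyclic matching} is $\lambda_\sigma=(\lambda\setminus\sigma^-)\cup\sigma^+$.
\end{definition}

In a one-to-one market, $\sigma^+$ is what BGJNO call a cycle (see the proof of Remark \ref{rem:same}). A \textbf{sequence of cycles from $\lambda$ to $\lambda'$} is a list of cycles that turns $\lambda$ into $\lambda'$, each being a cycle for the matching produced by its predecessors. The next lemma is known in substance \citep{IL,FZ,Karzanov}. We prove it in the form we need.

\begin{lemma}\label{lem:cycles}
Let $\lambda\preceq\lambda'$ be stable.
\begin{enumerate}
\item[(i)] If $\sigma$ is a cycle for $\lambda$, then $\lambda_\sigma=C_W(\lambda\cup\sigma^+)$ is stable, $\lambda\preceq\lambda_\sigma$, and $D(\lambda_\sigma)\subseteq D(\lambda)\setminus\sigma^-$.
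\item[(ii)] Let $\sigma$ be a cycle for $\lambda$, and let $Q$ be a set disjoint from $\sigma$ on which $\phi_\lambda$ is defined, with $\phi_\lambda(Q)\subseteq Q$. Then $\phi_{\lambda_\sigma}$ is defined and equals $\phi_\lambda$ on $Q$.
\item[(iii)] If $x\in\lambda\setminus\lambda'$, then all iterates of $\phi_\lambda$ at $x$ are defined, and those in $\lambda$ lie outside $\lambda'$. The cycle $\sigma$ they reach satisfies $\lambda_\sigma\preceq\lambda'$.
\item[(iv)] There is a sequence of cycles from $\lambda$ to $\lambda'$. All such sequences consist of the same cycles, each used once.
\end{enumerate}
\end{lemma}

Now let $x^0\in\lambda$. The \textbf{walk at $\lambda$} is the longest sequence of distinct contracts $v_0,\dots,v_n$ with $v_0=x^0$ and $v_{j+1}=\phi_\lambda(v_j)$. Note that $v_j\in\lambda$ exactly when $j$ is even. The walk is \textbf{open} if $\phi_\lambda(v_n)$ is undefined, \textbf{closed} if $\phi_\lambda(v_n)=x^0$, and a \textbf{lasso} if $\phi_\lambda(v_n)=v_m$ for some $m\ge1$. A closed walk is a cycle. The length $\ell$ of an open walk is again the number of its contracts outside $\lambda$.

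\begin{definition}\label{def:sign}
Let the walk at $\lambda$ be a lasso, with cycle $\sigma=\{v_m,\dots,v_n\}$. Let $a=v_{m-1}$ and $b=v_n$ be the two contracts of the walk that point to $v_m$.
\begin{enumerate}
\item[(i)] If $m$ is odd, $a$ and $b$ are signed contracts of the same firm. We say that $\sigma$ is \textbf{entered through a firm}, and its \textbf{sign} is $\varepsilon=0$.
\item[(ii)] If $m$ is even, $a$ and $b$ are unsigned contracts of the same worker. We say that $\sigma$ is \textbf{entered through a worker}, and its \textbf{sign} is
\[
\varepsilon=\ind{b\in Z}-\ind{a\in Z},\qquad\text{where } Z=C_W(\lambda\cup\{v_0,\dots,v_n\}).
\]
\end{enumerate}
\end{definition}

In case (ii), only the choice of that one worker matters. In a many-to-one market all her unsigned contracts on the walk point to $v_m$, so they are just $a$ and $b$. Then $\varepsilon=+1$ if she prefers $b$, and $\varepsilon=-1$ if she prefers $a$.

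The \textbf{canonical sequence} of $(\mu,x^0)$ is built as follows. Put $\mu^0=\mu$. While the walk at $\mu^{i-1}$ is a lasso, let $\sigma^i$ be its cycle and $\varepsilon_i$ its sign, and put $\mu^i=\mu^{i-1}_{\sigma^i}$. This matching still contains $x^0$. By Lemma \ref{lem:cycles}(i) we reach an index $k$ for which the walk at $\mu^{k-1}$ is open or closed. Call that walk $\sigma^k$.

\medskip
\noindent\textbf{Example 1 (continued).} The three walks are shown below, with the repeated contract in parentheses.
\[
\begin{array}{lll}
\mu^0: & 44,14,11,21,22,12,(11) & a=14,\ b=12,\ \varepsilon_1=+1,\\
\mu^1: & 44,34,33,23,21,31,(33) & a=34,\ b=31,\ \varepsilon_2=-1,\\
\mu^2: & 44,34,31,41,(44) & \text{closed.}
\end{array}
\]
Each of $\sigma^1,\sigma^2,\sigma^3$ has length $2$.\hfill$\Diamond$

\subsection{Counting steps}\label{sub:count}

The key fact compares the chains that the same resignation starts at two neighboring stable matchings.

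\begin{lemma}\label{lem:step}
Let $\lambda$ be stable and $x^0\in\lambda$.
\begin{enumerate}
\item[(i)] If the walk $\sigma$ at $\lambda$ is closed or open, then $T(\lambda,x^0)=\ell(\sigma)$. The final state is $\lambda_\sigma$ in the first case and contains $x^0$ in the second.
\item[(ii)] If the walk is a lasso with cycle $\sigma$ and sign $\varepsilon$, then the chains from $\lambda$ and from $\lambda_\sigma$ have the same final state, and
\[
T(\lambda,x^0)=T(\lambda_\sigma,x^0)+\ell(\sigma)+\varepsilon.
\]
\end{enumerate}
\end{lemma}

Our main result follows.

\begin{theorem}\label{thm:main}
Consider a many-to-many market with contracts that satisfies substitutability and LAD. Let $\mu$ be any stable matching, let $x^0\in\mu$, and let $\sigma^1,\dots,\sigma^k$ be the canonical sequence of $(\mu,x^0)$, with signs $\varepsilon_1,\dots,\varepsilon_{k-1}$. Then
\begin{equation}\label{eq:main}
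T(\mu,x^0)=\ell(\sigma^k)+\sum_{i=1}^{k-1}\bigl(\ell(\sigma^i)+\varepsilon_i\bigr).
\end{equation}
The walk $\sigma^k$ is closed if and only if $x^0\notin\mu_W$. In that case $\sigma^1,\dots,\sigma^k$ is a sequence of cycles from $\mu$ to $\nu$.
\end{theorem}

For $x^0\notin\mu_W$, the expression of BGJNO is
\[
B=\ell(\sigma^k)+\sum_{i=1}^{k-1}\bigl(\ell(\sigma^i)-1\bigr).
\]
By Lemma \ref{lem:cycles}(iv), $B$ and $k$ can be computed from any sequence of cycles from $\mu$ to $\nu$.

\begin{corollary}\label{cor:bounds}
If $x^0\notin\mu_W$, then $B\le T\le B+2(k-1)$. If, in addition, each worker-firm pair has at most one contract, then $T\le 3B-4$.
\end{corollary}

When workers hold one job each, the gap between $T$ and $B$ has a direct meaning.

\begin{corollary}\label{cor:unit}
\leavevmode
\begin{enumerate}
\item[(i)] In a many-to-one market with $x^0\notin\mu_W$,
\[
T=B+n_0+2n_+,
\]
where $n_0$ is the number of cycles entered through a firm and $n_+$ is the number of signs equal to $+1$. Moreover, $n_+$ is the number of unstable contracts among $y^1,\dots,y^T$.
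\item[(ii)] In a one-to-one market, $n_0=0$. There, $T=B$ holds for all stable $\mu$ and all $x^0\in\mu\setminus\mu_W$ if and only if $\phi_\lambda(x)$ is a stable contract for all stable $\lambda$ and all $x\in\lambda\setminus\mu_W$.
\end{enumerate}
\end{corollary}

The condition in (ii) holds when all acceptable pairs are stable, which gives Theorem 3 of BGJNO. Our last result describes how the count depends on the initial matching.

\begin{proposition}\label{prop:initial}
Let $\mu$ and $\mu'$ be stable matchings that contain $x^0$.
\begin{enumerate}
\item[(i)] If $\mu\preceq\mu'$, then $T(\mu',x^0)\le T(\mu,x^0)$.
\item[(ii)] If the market is many-to-one and $x^0\notin\mu_W$, then a cycle that receives a sign in the canonical sequences of both $(\mu,x^0)$ and $(\mu',x^0)$ receives the same sign in both.
\end{enumerate}
\end{proposition}

Under the assumptions of (ii), the sign thus depends only on the cycle and on $x^0$. One list of signs gives the waiting time from every initial matching.

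\medskip
\noindent\textbf{Example 1 (continued).} Formula \eqref{eq:main} gives $T=2+(2+1)+(2-1)=6$, whereas $B=4$. The one unstable contract signed is $14$.\hfill$\Diamond$

\medskip
In the many-to-one counterexample of BGJNO (their Example 3) there are two cycles of length $2$, and the first is entered through a firm. Hence $T=2+(2+0)=4$, which is the value they find by running the chain.

\section{Final remarks}\label{sec:final}

The two failures that BGJNO observed correspond to the two signs that their assumptions exclude. In their models, an unstable pair can produce the sign $+1$, and a firm with several positions can produce the sign $0$. Theorem \ref{thm:main} shows that these three values still suffice with contracts, with workers who hold several jobs, and with any choice functions that satisfy substitutability and LAD.

Some information beyond the stable matchings is needed for an exact count. Appendix \ref{app:sharp} gives one-to-one markets with the same stable matchings and the same cycles in which the same resignation takes $B,B+2,\dots,B+2(k-1)$ steps. Appendix \ref{app:lad} shows that, without LAD, the stable matchings give no upper bound at all.

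Like BGJNO, we count the accepted offers of a single chain. We do not treat several vacancies that move at the same time.

\appendix
\section{Proofs}\label{app:proofs}

Parts (ii) and (iii) of Theorem \ref{thm:alg} are proved together with Theorem \ref{thm:main} and are not used before that.

\begin{proof}[Proof of Lemma \ref{lem:D}]
The three claims in (i) follow from path independence, the definition of $D$, and substitutability, respectively. Part (ii) is consistency.

(iii) If $\mu$ is stable, then $\mu\subseteq D(\mu)$. The firms reject each $y\in D(\mu)\setminus\mu$ from $\mu+y$, and hence from $D(\mu)$. So $C_F(D(\mu))\subseteq\mu$, and consistency gives $C_F(D(\mu))=C_F(\mu)=\mu$. Conversely, suppose $C_F(D(\mu))=\mu$. Then $\mu\subseteq D(\mu)$, so $C_W(\mu)=\mu$. Consistency gives $C_F(\mu)=\mu$ and $C_F(\mu+y)=\mu$ for all $y\in D(\mu)$.

(iv) By (i), $\lambda'\subseteq D(\lambda')=D(\lambda\cup\lambda')\subseteq D(\lambda)$. Likewise $\lambda''\subseteq D(\lambda')$. Hence $\lambda\cap\lambda''\subseteq(\lambda\cup\lambda')\cap D(\lambda\cup\lambda')=\lambda'$.
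\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}(i)]
Put $S^t=\mu\cup\{y^1,\dots,y^t\}$. By path independence, $Y^t=C_W(S^t)$. So Lemma \ref{lem:D}(i) and LAD give
\begin{equation}\label{eq:inv}
D(Y^{t})\subseteq D(Y^{t-1})\subseteq D(\mu),\qquad S^t\cap D(Y^t)=Y^t,\qquad |Y^t|\ge|Y^{t-1}|\ge N.
\end{equation}
Since $y^t\in D(Y^{t-1})\setminus Y^{t-1}$, we have $y^t\notin S^{t-1}$ and $y^t\in Y^t$. By \eqref{eq:inv}, at most one contract is displaced.

We claim that $Y^t-x^0\subseteq C_F(D(Y^t)-x^0)$. For $t=0$ this follows from Lemma \ref{lem:D}(iii) and substitutability. If it holds for $t-1$, then
\[
Y^t-x^0\subseteq Y^{t-1}-x^0+y^t\subseteq C_F(D(Y^{t-1})-x^0).
\]
Also $Y^t-x^0\subseteq D(Y^t)-x^0\subseteq D(Y^{t-1})-x^0$, so substitutability gives the claim for $t$. By LAD, no firm has more contracts in $C_F(D(Y^t)-x^0)$ than in $C_F(D(\mu))=\mu$. Therefore
\begin{equation}\label{eq:offer}
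C_F(D(Y^t)-x^0)=(Y^t-x^0)\cup O(Y^t),\qquad |O(Y^t)|\le N-|Y^t-x^0|\le1.
\end{equation}
Whenever there is an offer $y^{t+1}$, the set $Y^t-x^0+y^{t+1}$ has $N$ elements, so each firm has exactly as many contracts in it as in $\mu$. Thus $y^1$ belongs to the firm of $x^0$. Comparing two consecutive such sets shows that, for $t\ge1$, stage $t$ displaced a contract of the firm of $y^{t+1}$.
\end{proof}

The next lemma says that the exchanges prescribed by the pointers can be combined, and remain valid after other changes.

\begin{lemma}\label{lem:ex}
Let $\lambda$ be stable and write $\phi=\phi_\lambda$.
\begin{enumerate}
\item[(a)] Let $Y=C_W(S)$ with $\lambda\subseteq S$. Let $V\subseteq D(\lambda)\setminus(\lambda\cup Y)$, with $\phi$ defined and injective on $V$ and $\phi(V)\subseteq Y$. Then $C_W(Y\cup V)=(Y\cup V)\setminus\phi(V)$.
\item[(b)] Let $E\subseteq D(\lambda)$. Let $U\subseteq\lambda\cap C_F(E)$, with $\phi$ defined and injective on $U$ and $\phi(U)\subseteq E\setminus C_F(E)$. Then $C_F(E\setminus U)=(C_F(E)\setminus U)\cup\phi(U)$.
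\item[(c)] Let $Y$ be a state of the chain from $(\lambda,x^0)$, and let $x\in\lambda\setminus(Y-x^0)$. If $\phi(x)$ is defined and lies in $D(Y)\setminus Y$, then $O(Y)=\{\phi(x)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $C_W(Y\cup V)=C_W(S\cup V)$. For $y\in V$, the contract $\phi(y)$ is rejected from $\lambda+y$, and hence from $S\cup V$. So the left-hand side is contained in the right-hand side, which has $|Y|$ elements. By LAD, the left-hand side has at least $|Y|$ elements.

(b) By substitutability, $C_F(E\setminus U)$ contains $C_F(E)\setminus U$. It also contains $\phi(x)$ for each $x\in U$, because $\phi(x)\in E\setminus U\subseteq D(\lambda)-x$. These are $|C_F(E)|$ contracts, and LAD allows no more.

(c) By \eqref{eq:inv}, $\lambda\cap D(Y)\subseteq Y$, so $x\notin D(Y)-x^0$. Hence $\phi(x)\in D(Y)-x^0\subseteq D(\lambda)-x$. Substitutability gives $\phi(x)\in O(Y)$, and by \eqref{eq:offer} there is no other offer.
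\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cycles}]
(i) Lemma \ref{lem:ex}(a) gives $C_W(\lambda\cup\sigma^+)=\lambda_\sigma$. So $\lambda_\sigma\subseteq D(\lambda_\sigma)\subseteq D(\lambda)\setminus\sigma^-$ by Lemma \ref{lem:D}(i). Lemma \ref{lem:ex}(b) gives $C_F(D(\lambda)\setminus\sigma^-)=\lambda_\sigma$. By consistency, $C_F(D(\lambda_\sigma))=\lambda_\sigma$, so $\lambda_\sigma$ is stable. Finally $\lambda\preceq\lambda_\sigma$ because $\lambda\cup\lambda_\sigma=\lambda\cup\sigma^+$.

(ii) For $y\in Q\setminus\lambda$, Lemma \ref{lem:ex}(a) gives $C_W(\lambda_\sigma+y)=\lambda_\sigma+y-\phi_\lambda(y)$. So $y\in D(\lambda_\sigma)$ and its pointer is unchanged. For $x\in Q\cap\lambda$, apply Lemma \ref{lem:ex}(b) with $E=D(\lambda)$ and $U=\sigma^-+x$. Since $\phi_\lambda(x)\in Q\setminus\lambda\subseteq D(\lambda_\sigma)$, we obtain
\[
C_F(D(\lambda)\setminus U)=\lambda_\sigma-x+\phi_\lambda(x)\subseteq D(\lambda_\sigma)-x\subseteq D(\lambda)\setminus U.
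\]
By consistency, the pointer of $x$ is unchanged.

(iii) By Lemma \ref{lem:D}(iv), $\lambda'\subseteq D(\lambda)-x$. So $|C_F(D(\lambda)-x)|\ge N$ by LAD, and $y=\phi_\lambda(x)$ is defined. By substitutability, $y\in C_F(\lambda'+y)$. As $\lambda'$ is stable, either $y\in\lambda'$ or $y\notin D(\lambda')$. In both cases $C_W(\lambda'+y)=\lambda'$, and hence $C_W((\lambda\cup\lambda')+y)=\lambda'$. By LAD, $|C_W(\lambda+y)|\le N$, so $\phi_\lambda(y)$ is defined. By substitutability it is rejected from $(\lambda\cup\lambda')+y$, so it lies in $\lambda\setminus\lambda'$, and the argument can be repeated. In particular, $C_W(\lambda'+y)=\lambda'$ for every $y\in\sigma^+$. Path independence now gives $C_W(\lambda_\sigma\cup\lambda')=C_W(\lambda\cup\lambda'\cup\sigma^+)=\lambda'$.

(iv) By (i), applying a cycle $\sigma$ removes $\sigma^-$ from the desirable set for good, so no cycle is used twice. We use induction on $|D(\lambda)|$. If $\lambda=\lambda'$, the only sequence is the empty one. Otherwise $\lambda\setminus\lambda'\neq\emptyset$, and (iii) and the induction hypothesis give a sequence.

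Take two sequences, with first cycles $\sigma$ and $\tau$. If $\sigma=\tau$, apply the induction hypothesis at $\lambda_\sigma$. Otherwise $\sigma$ and $\tau$ are disjoint. By (ii), $\tau$ is a cycle for $\lambda_\sigma$ and $\sigma$ is a cycle for $\lambda_\tau$. Both orders lead to $\kappa=C_W(\lambda_\sigma\cup\lambda_\tau)$. Since $\lambda_\sigma\preceq\lambda'$ and $\lambda_\tau\preceq\lambda'$, path independence gives $\kappa\preceq\lambda'$. Fix a sequence from $\kappa$ to $\lambda'$. By the induction hypothesis at $\lambda_\sigma$ and at $\lambda_\tau$, each of the two given sequences consists of $\sigma$, $\tau$ and the cycles of the fixed one.
\end{proof}

We now compare the chains from $\lambda$ and $\lambda_\sigma$ for an arbitrary cycle $\sigma$, which need not be the cycle of the walk.

\begin{lemma}\label{lem:couple}
Let $\lambda$ be stable, let $x^0\in\lambda$, and let $\sigma$ be a cycle for $\lambda$ with $x^0\notin\sigma$. Let $Y^t$, $y^t$ and $T$ refer to the chain from $\lambda$, and put $\Delta=T-T(\lambda_\sigma,x^0)$. Let $q$ be the first stage at which $y^q\in\sigma^+$ or a contract of $\sigma^-$ is displaced.
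\begin{enumerate}
\item[(a)] If there is no such stage, then $\Delta=0$.
\item[(b)] If $y^q\in\sigma^+$, then $\Delta=\ell(\sigma)$.
\item[(c)] If $y^q\notin\sigma^+$, let $a=y^q$, let $b\in\sigma^+$ be the contract that points to the displaced one, and let $Z=C_W(Y^q\cup\sigma^+)$. Then $\Delta=\ell(\sigma)+\ind{b\in Z}-\ind{a\in Z}$.
\end{enumerate}
In (b) and (c) the two chains have the same final state. Outside $\sigma^+$ they sign the same contracts, except that in (c), if $a\notin Z$, only the chain from $\lambda$ signs $a$.
\end{lemma}

\begin{proof}
In case (a), set $q=T+1$. Define $\tY^t=C_W(Y^t\cup\sigma^+)$. Then $\tY^0=\lambda_\sigma$, and $\tY^{t+1}=C_W(\tY^t+y^{t+1})$ by path independence. For $t<q$, the state $Y^t$ contains $\sigma^-$ and is disjoint from $\sigma^+$. So Lemmas \ref{lem:ex}(a) and \ref{lem:D}(i) give
\begin{equation}\label{eq:shadow}
\tY^t=(Y^t\setminus\sigma^-)\cup\sigma^+,\qquad \tY^t\subseteq D(\tY^t)\subseteq D(Y^t)\setminus\sigma^-\qquad(t<q).
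\end{equation}

\noindent\textbf{Claim.} \emph{If $t<q$ and $O(Y^t)\subseteq D(\tY^t)\setminus\sigma^+$, then $O(\tY^t)=O(Y^t)$.}

Let $E=D(Y^t)-x^0$. By \eqref{eq:offer} and \eqref{eq:shadow}, $\sigma^-\subseteq C_F(E)$ and $\sigma^+\subseteq E\setminus C_F(E)$. Lemma \ref{lem:ex}(b) and \eqref{eq:shadow} then give
\[
C_F(E\setminus\sigma^-)=(\tY^t-x^0)\cup O(Y^t)\subseteq D(\tY^t)-x^0\subseteq E\setminus\sigma^-.
\]
By consistency, $C_F(D(\tY^t)-x^0)=(\tY^t-x^0)\cup O(Y^t)$. As $O(Y^t)$ is disjoint from $\tY^t$, the Claim follows.

\smallskip
If $t+1<q$, then $y^{t+1}\notin\sigma$, and $y^{t+1}\in\tY^{t+1}=C_W(\tY^t+y^{t+1})$ by \eqref{eq:shadow}. So the Claim applies to $t$. Hence the chain from $\lambda_\sigma$ begins by signing $y^1,\dots,y^{q-1}$, and it is at $\tY^{q-1}$ after $q-1$ steps.

\smallskip
\noindent\textbf{Case (a).} Since $O(Y^T)=\emptyset$, the Claim gives $O(\tY^T)=\emptyset$. Both chains stop after $T$ steps.

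\smallskip
In the other two cases, let $s=\ell(\sigma)$ and list $\sigma$ in pointer order as $z_1,x_1,\dots,z_s,x_s$, with $z_j\in\sigma^+$ and $x_j\in\sigma^-$.

\smallskip
\noindent\textbf{Case (b).} Number the cycle so that $z_1=y^q$. By Lemma \ref{lem:ex}(a), for $j\le s$,
\[
C_W(Y^{q-1}\cup\{z_1,\dots,z_j\})=(Y^{q-1}\cup\{z_1,\dots,z_j\})\setminus\{x_1,\dots,x_j\}.
\]
So once $z_1,\dots,z_j$ are signed, with $j<s$, the contract $x_j$ is gone and $z_{j+1}$ is desirable. By Lemma \ref{lem:ex}(c), $z_{j+1}$ is the next offer. The chain from $\lambda$ therefore reaches $\tY^{q-1}$ after $q-1+s$ steps.

\smallskip
\noindent\textbf{Case (c).} Number the cycle so that $z_s=b$. Then $Y^q=Y^{q-1}+a-x_s$. By Lemma \ref{lem:ex}(a), for $j\le s-1$,
\[
C_W(Y^{q}\cup\{z_1,\dots,z_j\})=(Y^{q}\cup\{z_1,\dots,z_j\})\setminus\{x_1,\dots,x_j\}.
\]
Since $x_s$ points to $z_1$, Lemma \ref{lem:ex}(c) shows as before that the chain from $\lambda$ goes on to sign $z_1,\dots,z_{s-1}$. It is then at a state $Y$ with $b\notin Y$ and $C_W(Y+b)=Z$, and the predecessor of $b$ on the cycle is gone. If $b\in Z$, then $b$ is the next offer by Lemma \ref{lem:ex}(c). If $b\notin Z$, then $Y=Z$ by Lemma \ref{lem:D}(ii). So this chain reaches $Z$ after $q+s-1+\ind{b\in Z}$ steps.

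For the chain from $\lambda_\sigma$, note that $Z=\tY^q=C_W(\tY^{q-1}+a)$. If $a\in Z$, then $a$ is the offer at $\tY^{q-1}$ by the Claim. If $a\notin Z$, then $\tY^{q-1}=Z$. So this chain reaches $Z$ after $q-1+\ind{a\in Z}$ steps.

\smallskip
In (b) and (c) the two chains thus reach a common state. Offers depend only on the state and on $x^0$, so the chains coincide from then on. Comparing what they sign before that state gives the remaining assertions, since no chain signs a contract twice.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $v_0,\dots,v_n$ be the walk at $\lambda$. We first show that, if $2p\le n$, the first $p$ offers are $v_1,v_3,\dots,v_{2p-1}$ and
\begin{equation}\label{eq:track}
Y^p=(\lambda\cup\{v_1,v_3,\dots,v_{2p-1}\})\setminus\{v_2,v_4,\dots,v_{2p}\}.
\end{equation}
This is trivial for $p=0$. Suppose it holds for $p$ and $2p+2\le n$. Then $v_{2p}\notin Y^p-x^0$, and Lemma \ref{lem:ex}(a) gives $C_W(Y^p+v_{2p+1})=Y^p+v_{2p+1}-v_{2p+2}$. By Lemma \ref{lem:ex}(c), $v_{2p+1}$ is the next offer, so the statement holds for $p+1$.

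(i) If the walk is closed, then $n=2p+1$ for some $p$. The same argument shows that $v_n$ is offered at $Y^p$ and displaces $x^0$. So $Y^{p+1}=\lambda_\sigma$ and $|Y^{p+1}-x^0|=N$. By \eqref{eq:offer}, the chain stops after $p+1=\ell(\sigma)$ steps.

If the walk is open and $n=2p+1$, then $|C_W(\lambda+v_n)|=N+1$. By path independence and LAD, $|C_W(Y^p+v_n)|\ge N+1$, so $C_W(Y^p+v_n)=Y^p+v_n$. By Lemma \ref{lem:ex}(c), $v_n$ is signed, and it displaces nothing. Again $|Y^{p+1}-x^0|=N$, and the chain stops after $p+1=\ell(\sigma)$ steps.

If the walk is open and $n=2p$, then $D(Y^p)-x^0\subseteq D(\lambda)-v_n$ by \eqref{eq:inv} and \eqref{eq:track}. By LAD, $|C_F(D(Y^p)-x^0)|\le N-1=|Y^p-x^0|$. By \eqref{eq:offer} there is no offer, and the chain stops after $p=\ell(\sigma)$ steps. In both open cases $x^0$ is never displaced.

(ii) Let $\phi_\lambda(v_n)=v_m$ with $m\ge1$, and put $q=\lceil m/2\rceil$. As $n>m$, we have $2q\le n$, so \eqref{eq:track} describes the first $q$ stages. The first $q-1$ of them sign and displace only contracts outside $\sigma$. If $m$ is odd, stage $q$ signs $v_m\in\sigma^+$, and Lemma \ref{lem:couple}(b) applies. If $m$ is even, stage $q$ signs $v_{m-1}\notin\sigma$ and displaces $v_m$. Then Lemma \ref{lem:couple}(c) applies with $a=v_{m-1}$ and $b=v_n$. By path independence, its set $Z$ equals $C_W(\lambda\cup\{v_0,\dots,v_n\})$, as in Definition \ref{def:sign}.
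\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and of Theorem \ref{thm:alg}(ii) and (iii)]
Apply Lemma \ref{lem:step}(ii) at $\mu^0,\dots,\mu^{k-2}$ and Lemma \ref{lem:step}(i) at $\mu^{k-1}$. Adding the equalities gives \eqref{eq:main}. The lemma also shows that the chains from $\mu$ and $\mu^{k-1}$ have the same final state.

Suppose $x^0\notin\mu_W$. Let $\lambda'$ be any stable matching above $\mu$ without $x^0$; one example is $\mu_W$. By Lemma \ref{lem:cycles}(iii) and induction, $\mu^i\preceq\lambda'$ for all $i<k$, the walk $\sigma^k$ is closed, and $\mu^k:=\mu^{k-1}_{\sigma^k}\preceq\lambda'$. By Lemma \ref{lem:step}(i), the final state is $\mu^k$, which omits $x^0$. So $\nu=Y^T=\mu^k$, and this is the least stable matching above $\mu$ without $x^0$.

Suppose $x^0\in\mu_W$. By Lemma \ref{lem:D}(iv), every stable matching above $\mu$ contains $x^0$. So $\sigma^k$ cannot be closed. It is open, and $x^0\in Y^T$ by Lemma \ref{lem:step}(i).

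Finally, let $x^0$ be the only contract of $w^0$. In the market without her, the desirable set at $\nu$ is $D(Y^T)-x^0$. By \eqref{eq:offer}, the firms choose $\nu$ from this set. So $\nu$ is stable there by Lemma \ref{lem:D}(iii).
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:same}]
In both algorithms the vacant firm hires its best willing worker, and $w^0$ is willing when the offer is better than $x^0$. The only difference is that BGJNO first reduce the lists. The reduction with respect to $\mu\preceq\lambda'$ keeps the pairs that both members rank weakly between their contracts in $\mu$ and in $\lambda'$. We show that it keeps every $y^t$ whenever $x^0\notin\lambda'$. The case $\lambda'=\mu_W$ proves the remark.

As $y^t\in D(\mu)\setminus\mu$, its worker ranks it above her contract in $\mu$. By stability, its firm ranks it below its contract in $\mu$. The worker ends at $\nu\preceq\lambda'$ with a contract at least as good as $y^t$. Lastly, $\lambda'\subseteq D(\nu)-x^0\subseteq D(Y^{t-1})-x^0$, so the firm ranks $y^t$ weakly above its contract in $\lambda'$.

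Taking $t=1$ shows that $\phi_\mu(x^0)=y^1$ is the second entry in the firm's reduced list. As $\mu$ and $x^0\in\mu\setminus\lambda'$ are arbitrary, the cycles of BGJNO are our sets $\sigma^+$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounds}]
By \eqref{eq:main}, $T-B=\sum_{i<k}(\varepsilon_i+1)$, and each term lies in $\{0,1,2\}$. A cycle of length one consists of two contracts of the same pair. If there are no such contracts, then $B\ge k+1$, so $B+2(k-1)\le3B-4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unit}]
(i) In a many-to-one market, a cycle entered through a worker has sign $\pm1$. So the formula follows from \eqref{eq:main}. The contracts in the cycles are stable, and the chain from $\mu^{k-1}$ signs only contracts of $\sigma^k$. By Lemma \ref{lem:couple}, the chains from $\mu^{i-1}$ and $\mu^i$ sign the same contracts outside $\sigma^i$, except that the former also signs $a$ when $\varepsilon_i=+1$. It remains to show that this $a$ is unstable.

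Its worker ranks $a$ strictly between $v_m$ and $b$, her two contracts in $\sigma^i$. Suppose a stable matching $\kappa$ contains $a$. By Lemma \ref{lem:cycles}(iv), some sequence of cycles from $\mu_F$ to $\mu_W$ passes through $\kappa$, and another uses $\sigma^i$ at $\mu^{i-1}$. So the first also uses $\sigma^i$. Along it the worker never becomes worse off, and at $\sigma^i$ she moves directly from $v_m$ to $b$. Hence she never holds $a$, a contradiction.

(ii) Entering through a firm requires a firm with two signed contracts, so $n_0=0$. Suppose the condition on the pointers holds. For a cycle entered through a worker at $\lambda$ we have $a=\phi_\lambda(v_{m-2})$, and $v_{m-2}\in\lambda\setminus\mu_W$ by Lemma \ref{lem:cycles}(iii). So $a$ is stable, the sign is not $+1$, and $T=B$. Conversely, suppose $\phi_\lambda(x)$ is unstable for some $x\in\lambda\setminus\mu_W$. It is the first offer of the chain from $(\lambda,x)$, so that chain has $T\ge B+2$ by (i).
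\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:initial}]
(i) Take a sequence of cycles from $\mu$ to $\mu'$. By Lemma \ref{lem:D}(iv), all the matchings along it contain $x^0$, so none of its cycles does. By Lemma \ref{lem:couple}, each cycle has $\Delta\ge0$.

(ii) By Proposition \ref{prop:lattice}, the meet of $\mu$ and $\mu'$ is contained in $\mu\cup\mu'$ and gives $w^0$ one contract. So it contains $x^0$, and both $\mu$ and $\mu'$ are reached from it by cycles that do not contain $x^0$. In a many-to-one market a sign depends only on the walk. It therefore suffices to prove the following for any stable $\mu\ni x^0$ and any cycle $\tau\not\ni x^0$ for $\mu$: the successive walks of $(\mu_\tau,x^0)$ form a subsequence of those of $(\mu,x^0)$.

Suppose $\tau$ is a cycle for $\mu^{i-1}$, as it is for $i=1$. Let $Q$ be the walk at $\mu^{i-1}$. It is not open, so the pointers map it into itself. If $Q$ meets $\tau$, then $\tau=\sigma^i$ and $\mu^{i-1}_\tau=\mu^i$, and the two constructions coincide from $\mu^i$ on. Otherwise, Lemma \ref{lem:cycles}(ii) shows that $Q$ is also the walk at $\mu^{i-1}_\tau$, that $\tau$ is a cycle for $\mu^i$, and that applying $\sigma^i$ to $\mu^{i-1}_\tau$ gives $\mu^i_\tau$. The statement follows by induction on $i$.
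\end{proof}

\section{Further results}\label{app:further}

This appendix shows that the signs in Theorem \ref{thm:main} are subject to no further restriction, and that the theorem needs LAD.

\subsection{All patterns of signs occur}\label{app:sharp}

\begin{proposition}\label{prop:sharp}
Let $k\ge1$ and let $s_1,\dots,s_k\ge2$ be integers.
\begin{enumerate}
\item[(i)] For any $\varepsilon_1,\dots,\varepsilon_{k-1}\in\{-1,0,1\}$, there are a many-to-one market with responsive firms, a stable matching $\mu$ and a contract $x^0\in\mu\setminus\mu_W$ whose canonical sequence has lengths $s_i$ and signs $\varepsilon_i$. Each pair has at most one contract, and the market is one-to-one if no sign is $0$.
\item[(ii)] There are one-to-one markets $M_0,\dots,M_{k-1}$ with the same agents and the same stable matchings, and a common input $(\mu,x^0)$, such that the canonical sequence consists of the same cycles, of lengths $s_1,\dots,s_k$, in all of them, and $T=B+2j$ in $M_j$.
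\end{enumerate}
\end{proposition}

\begin{proof}
(i) Contracts are worker-firm pairs of two kinds: \emph{initial} ones, which form $\mu$, and \emph{new} ones, which are created one after another. Begin with the initial contracts $x^0=(w^0,f^0)$ and $(\bar w,g)$ and the new contract $c=(\bar w,f^0)$. Call $g$ the \emph{active} firm.

In round $i=1,\dots,k$, let $h_0$ be the active firm. Add workers $u_1,\dots,u_r$, firms $h_1,\dots,h_r$ and the initial contracts $(u_1,h_1),\dots,(u_r,h_r)$. Create $(u_1,h_0),\dots,(u_r,h_{r-1})$. The number $r$ and the end of the round are as follows.
\begin{itemize}
\item If $\varepsilon_i=-1$: take $r=s_i-1$, create $(\bar w,h_r)$, and make $h_r$ the active firm.
\item If $\varepsilon_i=+1$: take $r=s_i$ and create $(u_1,h_r)$.
\item If $\varepsilon_i=0$: take $r=s_i$, and let $h_r$ be $h_0$ rather than an additional firm.
\item If $i=k$: take $r=s_k-2$ and create $(w^0,h_r)$.
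\end{itemize}
Since $s_i\ge2$, no pair is used twice. All contracts are acceptable. A firm's quota is the number of its initial contracts. It ranks those first, followed by its new contracts from earliest to latest. A worker ranks her new contracts from latest to earliest, followed by her initial one, except that $\bar w$ ranks $c$ first. All firms have their best contracts in $\mu$, so $\mu$ is stable.

We show by induction that $\mu^{i-1}$ has three properties:
\begin{itemize}
\item $\bar w$ works for the firm that is active at the start of round $i$;
\item $w^0$ and the workers of rounds $i,\dots,k$ hold their initial contracts;
\item $D(\mu^{i-1})\setminus\mu^{i-1}$ consists of $c$ and the new contracts of rounds $i,\dots,k$.
\end{itemize}
They hold for $i=1$. Given them, a signed contract points to its firm's earliest desirable unsigned contract, if there is one. A desirable unsigned contract points to its worker's signed contract. So, in the notation of round $i$, the walk begins
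\[
x^0,\ c,\ (\bar w,h_0),\ (u_1,h_0),\ (u_1,h_1),\ \dots,\ (u_r,h_{r-1}),\ (u_r,h_r).
\]
It ends in one of four ways.
\begin{itemize}
\item If $\varepsilon_i=-1$, it goes to $b=(\bar w,h_r)$ and back to $(\bar w,h_0)$. The cycle has length $r+1$, and $\bar w$ prefers $a=c$ to $b$.
\item If $\varepsilon_i=+1$, it goes to $b=(u_1,h_r)$ and back to $(u_1,h_1)$. The cycle has length $r$, and $u_1$ prefers $b$ to $a=(u_1,h_0)$.
\item If $\varepsilon_i=0$, it goes from $(u_r,h_0)$ back to $(u_1,h_0)$. The cycle has length $r$ and is entered through $h_0$.
\item If $i=k$, it goes to $(w^0,h_r)$ and back to $x^0$. It is closed and has length $r+2$.
\end{itemize}
So the lengths and signs are the prescribed ones. For $i<k$, once the cycle is applied, $u_1,\dots,u_r$ hold their best contracts and $\bar w$ works for the active firm. Hence the three properties hold at $\mu^i$. As the last walk is closed, $x^0\notin\mu_W$.

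(ii) Let $M_0$ be the market of (i) with all signs $-1$, with cycles $\sigma^1,\dots,\sigma^k$ and matchings $\mu^0,\dots,\mu^k$. For $i<k$, let $u^i$ be the worker $u_1$ of round $i$. To obtain $M_j$, add the contracts $d_i=(u^i,f^0)$ for $i\le j$. Let $f^0$ rank $x^0,d_1,\dots,d_j,c$ in this order, and let $u^i$ rank $d_i$ between her other two contracts. The matching $\mu$ remains stable.

Suppose $\mu^{i-1}$ is stable in $M_j$. The added contracts that are desirable at it are those $d_p$ with $i\le p\le j$. Each points to the initial contract of $u^p$. All other pointers are as in $M_0$, except that $x^0$ points to $d_i$ when $i\le j$. So the walk again leads to $\sigma^i$, and $\mu^i$ is stable in $M_j$. For $i\le j$, the cycle is entered through $u^i$ with $a=d_i$, and $b$ is her best contract, so the sign is $+1$. For $j<i<k$ the sign is still $-1$. By Theorem \ref{thm:main}, $T=B+2j$.

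It remains to find the stable matchings of $M_j$. At $\mu^{i-1}$, the pointers from any desirable unsigned contract lead to the signed contract of $\bar w$ or to $x^0$, and from there into $\sigma^i$. So $\sigma^i$ is the only cycle for $\mu^{i-1}$. There is no cycle for $\mu^k$, where all workers hold their best contracts. At $\mu$ all workers hold their worst contracts, so $\mu=\mu_F$. By Lemma \ref{lem:cycles}(iv), the stable matchings are exactly $\mu^0,\dots,\mu^k$, for every $j$.
\end{proof}

\subsection{Without the law of aggregate demand}\label{app:lad}

Under our assumptions, if there are only two stable matchings and $x^0\notin\mu_W$, then $k=1$ and $T=|\nu\setminus\mu|$. With substitutability and consistency alone, the chain can be arbitrarily longer.

\begin{proposition}
For every $m\ge1$ there is a market with contracts, one firm and two workers, with substitutable and consistent choice functions, that has the following properties. It has exactly two stable matchings, each with two contracts. The algorithm leads from one to the other with a single offer at each stage, and it takes $2m+1$ steps.
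\end{proposition}

\begin{proof}
Both workers have quota one, with rankings
\[
w^0:\ z,\ x^0\qquad\text{and}\qquad w:\ b_m,\ a_m,\ b_{m-1},\ \dots,\ b_1,\ a_1,\ b_0.
\]
From any set, the firm chooses the maximal elements in the strict partial order generated by
\[
x^0>a_1>\dots>a_m>z,\qquad b_0>b_1>\dots>b_m,\qquad x^0>b_1.
\]
Choosing the maximal elements of a partial order is substitutable and consistent. LAD fails, since the firm chooses two contracts from $\{a_1,b_1\}$ and one from $\{x^0,a_1,b_1\}$.

The set $\mu=\{x^0,b_0\}$ is stable because it is acceptable to the workers and equals $C_F(X)$. The set $\{z,b_m\}$ is stable because the firm keeps both contracts and both workers have their best ones. There is no other stable matching. One that contains $x^0$ can contain only $b_0$ besides, and it must do so, or $b_0$ blocks. One without $x^0$ must contain $z$, or $x^0$ blocks. It then contains no $a_i$, since $a_i>z$, and $a_m$ blocks unless $w$ holds $b_m$.

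Start the algorithm at $(\mu,x^0)$. When $w$ holds $b_{i-1}$, with $1\le i\le m$, the firm chooses $\{a_i,b_{i-1}\}$ and offers $a_i$. When she holds $a_i$, it chooses $\{a_i,b_i\}$ and offers $b_i$. When she holds $b_m$, it offers $z$, and the chain ends at $\{z,b_m\}$ after $2m+1$ steps.
\end{proof}

\end{document}
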